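# Lossy Compression of Interleaved Decimations of a Gaussian Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random walk is decimated by a factor $M$, and each of $L\ge2$ encoders observes one of $L$ equally spaced phases. The encoders work separately with a total of $R$ bits per symbol, and one decoder estimates the walk under mean squared error. We derive a water-filling expression for the best time-invariant Gaussian quantize-and-bin scheme. We prove that this expression is the minimal distortion over all codes whenever $MR\ge C\log L$, where $C$ is an absolute constant. The rate per observed sample may therefore vanish as $L$ grows. The logarithm cannot be removed: for $1\le MR\le\frac12\log L-C$, time-varying test channels do strictly better. At every rate, the relative error of the expression is exponentially small in $MR$, uniformly in $L$. The converse rests on a maximum-entropy theorem for random vectors coupled along a ring.

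## I. Introduction

A signal that is too fast for one converter is often shared among several slower ones, which sample it in turn. Each converter then holds a decimated copy of the signal and must compress it without seeing the other copies. We study this problem for the standard Gaussian random walk $X$, whose increments are independent standard normal variables. Let $M=KL$. Encoder $j\in\{1,\dots,L\}$ observes
$$X_{jK},\ X_{jK+M},\ X_{jK+2M},\ \dots$$
We call $M$ consecutive symbols a *frame*. Each encoder has one sample per frame, and together they spend $MR$ bits per frame.

Murray, Kipnis and Goldsmith [1] solved the case $L=1$, following work on the Wiener process [2], [3]. The optimal encoder first estimates the walk and then compresses the estimate (EC). It strictly outperforms compressing the samples and estimating at the decoder (CE). With several encoders, none can form the joint estimate, and the problem becomes one of multiterminal source coding.

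The standard scheme there is the quantize-and-bin scheme of Berger and Tung [4]. It is optimal for two memoryless scalar Gaussian sources [5], [6], [11]. For more encoders, the converses we know of require high resolution, weak dependence or special covariance structure [6]–[9], or a tree with a single reconstructed variable [10]. Achievable rates for densely sampled fields appear in [12], [13]. Lattice codes can beat the scheme when the decoder wants a linear function of the sources [14].

Interleaving is difficult for two reasons. At low rates the errors of neighboring encoders are almost perfectly correlated. Also, encoder $L$ neighbors encoder $1$, so the dependence graph contains a cycle.

Our main result determines the minimal distortion exactly, for every $L\ge2$, once a frame carries $C\log L$ bits. For comparison, a direct use of the method of [6], [7] asks for a constant number of bits per sample, which is order $L$ bits per frame. We also show that the order $\log L$ is the right one. Between one bit and $\frac12\log L-C$ bits per frame, every time-invariant Gaussian quantize-and-bin scheme is suboptimal.

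Sec. II defines the problem and Sec. III collects known facts. Sec. IV contains the main results, Sec. V interprets them, and Sec. VI concludes. The longer proofs are in the Appendix. Throughout, $\log$ has base two, entropies are in nats, and $c,C$ denote positive absolute constants that may change from line to line.

## II. Problem Formulation

### A. Optimal Separate Encoding

Take a horizon of $N=nM$ symbols. Encoder $j$ maps its $n$ samples to $b_j$ bits, where $\sum_jb_j\le NR$. The decoder maps all the bits to $\widehat X^N$. Define
$$D(M,L,R)\triangleq\liminf_{n\to\infty}\ \inf\ \frac1N\sum_{i=1}^N\mathbb E(X_i-\widehat X_i)^2,$$
where the infimum is over all encoders and decoders. We write
$$\mathsf{mmse}(K)=\frac{K-K^{-1}}6,\qquad \eta=\frac{1-K^{-2}}3,\qquad \Delta=D-\mathsf{mmse}(K).$$

### B. Time-Invariant Quantize-and-Bin

The normalized samples $Y_i=X_{iK}/\sqrt K$ form a standard walk. A time-invariant (TI) test channel for encoder $j$ is a linear filter with squared gain $w_j(\phi)$, followed by white Gaussian noise of unit variance.

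At frequency $\phi\in[0,\pi]$, the $L$ phases have the precision matrix $\Theta_\phi$ defined by
$$z^*\Theta_\phi z=\sum_{j=1}^L|z_{j+1}-z_j|^2,\qquad z_{L+1}=e^{i\phi}z_1 .$$
Put $\Omega_\phi=I-\frac\eta2\Theta_\phi$ and $w=\mathrm{diag}(w_j(\phi))$. The Berger–Tung rate and distortion of these channels are
$$\frac1{2\pi M}\int_0^\pi\log\frac{\det(\Theta_\phi+w)}{\det\Theta_\phi}\,d\phi,\qquad \mathsf{mmse}(K)+\frac K{\pi L}\int_0^\pi\mathrm{tr}\,\Omega_\phi(\Theta_\phi+w)^{-1}d\phi .$$
Let $D_{TI}(M,L,R)$ be the infimum of this distortion over all filters with rate at most $R$, and let $\Delta_{TI}=D_{TI}-\mathsf{mmse}(K)$.

## III. Background

Let $m=nL$. Given $Y^m$, the walk is the linear interpolation of its samples plus independent bridges. If $e$ is the error in an estimate of $Y^m$, interpolating that estimate gives distortion [1]
$$\mathsf{mmse}(K)+\frac Km\Big(\mathbb E\,e^T\Omega e+O\big(\mathbb Ee_1^2+\mathbb Ee_m^2\big)\Big).\tag{1}$$
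Here $\Omega=I-\frac\eta2\Theta$ and $\Theta$ is the Laplacian of the $m$-cycle. Note that $\frac13I\preceq\Omega\preceq I$.

We use three standard results. Relative entropy is denoted by $\mathcal D$.

**(F1)** [4], [5], [9] Let $(v_1,\dots,v_L,t)$ be jointly Gaussian vectors, drawn independently many times, with $v_j$ seen by encoder $j$. Let $u_j$ be a linear function of $v_j$ plus independent standard Gaussian noise. At any sum rate above $I(v;u)$, the decoder can estimate $t$ with error arbitrarily close to $\mathsf{mmse}(t|u)$.

**(F2)** Let $\gamma$ be Gaussian with precision $P\succeq pI$, and let $\xi$ be the difference between the means of $\mu$ and $\gamma$. Then
$$\tfrac12\xi^TP\xi\le\mathcal D(\mu\|\gamma)\le\tfrac1{2p}\mathbb E_\mu\big|\nabla\ln\tfrac{d\mu}{d\gamma}\big|^2.$$
The upper bound, for smooth positive densities, is the logarithmic Sobolev inequality [15].

**(F3)** [16], [17] Let $x_s$ be a Brownian bridge from a fixed point at time $t$ to a random point $x_1$ at time $1$. Suppose $x_1$ has law $\mu$ or a Gaussian law $\gamma$, with $\mathcal D(\mu\|\gamma)<\infty$. Then
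$$\mathcal D(\mu\|\gamma)=\frac12\int_t^1\frac{\mathbb E_\mu\big|\mathbb E_\mu[x_1|x_s]-\mathbb E_\gamma[x_1|x_s]\big|^2}{(1-s)^2}\,ds .$$

## IV. Distortion under Separate Encoding

### A. Time-Invariant Coding

For $k\ge0$, with limits taken at $k=0$, define
$$b(k)=1-\eta+\eta\cosh k,\qquad g(k,\phi)=\frac{\sinh Lk}{\cosh Lk-\cos\phi},$$
$$\rho(k,\phi)=\frac12\ln\frac{\cosh Lk-\cos\phi}{1-\cos\phi},\qquad d(k,\phi)=\frac{b(k)g(k,\phi)}{2\sinh k}-\frac\eta2 .$$

**Proposition 1.** For $\theta>0$, the function $k\mapsto d(k,\phi)+\frac{2\theta}L\rho(k,\phi)$ has a unique minimizer $k_\theta(\phi)$, which extends continuously to $\phi=0$. We have $D\le D_{TI}$ and
$$\begin{aligned}D_{TI}(M,L,R_\theta)&=\mathsf{mmse}(K)+\frac K\pi\int_0^\pi d(k_\theta(\phi),\phi)\,d\phi,\\ R_\theta&=\frac1{\pi M\ln2}\int_0^\pi\rho(k_\theta(\phi),\phi)\,d\phi .\end{aligned}\tag{2}$$

The proof is in Appendix A. For $L=1$, (2) is the reverse water-filling formula of [1].

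It is convenient to index the water level by $\kappa>0$, through
$$\theta=\theta(\kappa)\triangleq\frac{(1-\eta)\cosh\kappa+\eta}{2\sinh^2\kappa},\qquad y\triangleq L\kappa .$$
Appendix B shows that for $L\ge2$ and $y\ge C$,
$$|Lk_\theta(\phi)-y|\le e^{-y/3}\ \text{ for all }\phi,\qquad |2MR_\theta\ln2-y|\le e^{-y/3}.\tag{3}$$

### B. Optimality above a Logarithmic Rate

**Theorem 2.** There are absolute constants $c,C>0$ such that, for every $L\ge2$ and every multiple $M$ of $L$:

(i) If $MR\ge C\log L$, then $D(M,L,R)=D_{TI}(M,L,R)$.

(ii) For every $R>0$, $\ (1-C2^{-cMR})\,\Delta_{TI}\le\Delta\le\Delta_{TI}$.

The proof uses a property of the conditional law of the samples given the messages. Write $x=(x_1,\dots,x_L)$ with $x_j\in\mathbb R^n$. Fix an orthogonal $n\times n$ matrix $S$, set $x_{j+L}=Sx_j$, and define
$$x^T\Theta x=\sum_{j=1}^L|x_{j+1}-x_j|^2,\qquad\Omega=I-\tfrac\eta2\Theta .$$
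When $S$ is the cyclic shift and $x_j$ lists the samples of encoder $j$, these are the matrices in (1).

Let $\mathcal P$ be the class of probability laws with a density
$$e^{-x^T\Theta x/2}\prod_{j=1}^Lg_j(x_j),$$
where the $g_j\ge0$ are arbitrary. This class is closed under translation.

Let $\mathsf k$ be the symmetric matrix that acts as $k_\theta(\phi)$ on the eigenspaces of $S$ with eigenvalues $e^{\pm i\phi}$. Let $W$ apply $2\cosh\mathsf k-2I$ to every block, and put
$$P=\Theta+W,\qquad\Sigma=P^{-1},\qquad\gamma=\mathcal N(0,\Sigma),\qquad\langle Q\rangle=\mathbb E_\mu x^TQx-\mathbb E_\gamma x^TQx .$$

**Theorem 3.** There are absolute constants $c,C,\kappa_1$ with the following property. Let $L\ge2$, $0\le\eta\le\frac13$ and $y\ge C$. Let $\mu\in\mathcal P$ have $\mathcal D=\mathcal D(\mu\|\gamma)<\infty$. If $y\ge C\ln L$ or $\kappa\ge\kappa_1$, then
$$h(\mu)\le h(\gamma)+\frac{\langle\Omega\rangle}{2\theta}.\tag{4}$$
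In the remaining cases, (4) holds with $Ce^{-cy}(\mathcal D+\kappa nL)$ added on the right.

The full proof is in Appendices C and D. Inequality (4) says that $\mathcal D$ dominates the mean of a certain quadratic form. We bound the contribution of each edge of the ring after conditioning on two distant blocks, which turns the ring into a chain. This conditioning has a cost, but for some window length the cost is covered by the slack in the edge bounds. What is left over is exponentially small and vanishes to second order at $\gamma$, so it can be absorbed as well.

*Proof of Thm. 2.* By Prop. 1, only the lower bounds are needed. Choose $\theta$ with $R_\theta=R$. We may assume $y\ge C$, since (ii) is trivial for bounded $MR$.

Fix a code with messages $U$. Also give the decoder $Z=Y_m-Y_1+Z_0$, where $Z_0$ is an independent standard normal variable. The density of $Y^m$ given $Z=z$ is proportional to
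$$\exp\big(-\tfrac12Y^T\Theta Y-\tfrac12Y_1^2+z(Y_m-Y_1)\big).$$
Each value of $U$ restricts this density to a product set. Hence the law of $e=Y^m-\mathbb E[Y^m|U,Z]$ given $(U,Z)$ lies in $\mathcal P$, and its relative entropy with respect to $\gamma$ is finite.

Since $I(Y^m;Z)=\frac12\ln m$,
$$h(Y^m|U,Z)\ge\tfrac m2\ln(2\pi e)-NR\ln2-\tfrac12\ln m=h(\gamma)-o(n).$$
The last equality follows by passing from the sum over the eigenvalues of $S$ to the integral in (2), using $\int_0^\pi\ln(2-2\cos\phi)\,d\phi=0$. Averaging (4) over $(U,Z)$ gives
$$\mathbb E\,e^T\Omega e\ge\mathrm{tr}\,\Omega\Sigma-o(n).$$
We have $\mathbb Ee_1^2\le1$, $\mathbb Ee_m^2\le2$ and $\frac Km\mathrm{tr}\,\Omega\Sigma\to\Delta_{TI}$. Thus (1) and (3) prove (i), and also (ii) when $\kappa\ge\kappa_1$.

Now let $\kappa<\kappa_1$. Then $\|W\|\le C\kappa^2$, $\theta\le C\kappa^{-2}$, and $\mathrm{tr}\,\Omega\Sigma$ is of order $m/\kappa$. We may assume $\mathbb Ee^T\Omega e\le\mathrm{tr}\,\Omega\Sigma$. Each of the $m$ terms of $\mathbb Ee^T\Theta e$ is at most one, so
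$$\mathbb E\mathcal D=h(\gamma)-h(Y^m|U,Z)+\tfrac12(\mathbb Ee^TPe-m)\le C\kappa m+o(n).$$
The extra term in Thm. 3 therefore lowers the bound on $\mathbb Ee^T\Omega e$ by at most $Ce^{-cy}m/\kappa+o(n)$. This proves (ii). ∎

### C. Suboptimality below a Logarithmic Rate

**Theorem 4.** There is an absolute constant $C$ such that $D(M,L,R)<D_{TI}(M,L,R)$ whenever $L$ divides $M$ and
$$1\le MR\le\tfrac12\log L-C.$$

The improved scheme is given in Appendix E. On a band of frequencies, each encoder describes one quadrature of its signal more accurately than the other. The favored quadrature turns by about $45^\circ$ from one encoder to the next. Treating the two quadratures unequally is known to help on interference channels [19].

## V. Analysis and Interpretations

### A. A Single-Line Expression

White test channels correspond to the constant choice $k=2KR\ln2$. They have rate $R$ and distortion $\mathsf{mmse}(K)+\Delta_0$, where
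$$\Delta_0=K\,\frac{1-\eta+\eta\,2^{-2KR}}{2^{2KR}-2^{-2KR}} .$$

**Proposition 5.** For all $L\ge2$, $K\ge1$ and $R>0$,
$$(1-C2^{-cMR})\,\Delta_0\le\Delta\le\Delta_0.$$

*Proof.* The upper bound follows from Prop. 1. For the lower bound we may assume $y\ge C$. By (3), $k_\theta(\phi)$ is within $2e^{-y/3}/L$ of $2KR\ln2$. By (5) in the Appendix, $|\partial_k\ln d|\le\coth(k/2)\le CL$ in this range. Hence $\Delta_{TI}\ge(1-Ce^{-y/3})\Delta_0$, and Thm. 2(ii) applies. ∎

### B. Discussion

For fixed $K$ and $L\ge2$, Prop. 5 gives $\Delta\sim\frac{2K^2+1}{3K}2^{-2KR}$ as $R\to\infty$. This is the CE expression of [1] for decimation factor $K$. To leading order at high rates, the advantage of EC over CE is lost as soon as the samples are interleaved between two encoders.

If instead $KR\to0$ and $MR\to\infty$, then $D\sim1/(4R\ln2)$. A single encoder holding all the samples attains $2/(\pi^2R\ln2)$ asymptotically [1], [3]. Separate encoding therefore costs a factor $\pi^2/8$ in this regime.

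The converse uses only the fact that the messages confine the samples to a product set. Thm. 2 thus remains true if the encoders take turns sending their $NR$ bits and each hears all earlier bits.

Thm. 3 also applies to the classical memoryless problem on a ring.

**Corollary 6.** Let $L\ge2$ encoders observe the coordinates of i.i.d. Gaussian vectors with precision $\Theta_0+(2\cosh k_0-2)I$, where $k_0>0$. Suppose $k\ge k_0$ and $Lk\ge C\ln L$. The minimal sum rate for mean squared error $\coth(Lk/2)/(2\sinh k)$ in every coordinate is
$$\log\frac{\sinh(Lk/2)}{\sinh(Lk_0/2)}.$$

*Proof.* Achievability is (F1) with equal test channels. For the converse, apply (4) to the centered law of the source given the messages, with $S=I$, $\eta=0$, and $\theta$ chosen so that $k_\theta(0)=k$. ∎

When $Lk_0\ge C\ln L$, this covers every common distortion level up to the source variance.

## VI. Conclusions

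We determined the minimal distortion for separately encoded, equally spaced decimations of a Gaussian random walk when a frame carries at least $C\log L$ bits. Time-invariant quantization and binning is then optimal among all codes. It is not optimal between one bit and $\frac12\log L-C$ bits per frame, although its loss is exponentially small in the number of bits per frame.

We did not optimize $C$, so the transition is located only up to a constant factor. Its exact position, and the exact distortion below it, remain open.

## Appendix

### A. Proof of Prop. 1

**Equal filters are optimal.** Fix $\phi$ and a nonzero $w\ge0$. Extend $w$ periodically to $\mathbb Z$, and consider the Gauss–Markov sequence whose precision is the Laplacian of $\mathbb Z$ plus $w$. Let $d_j$ be its variances and $e^{-k_j}$ its neighbor correlations. Put $k=\frac1L\sum_jk_j$.

The precision of an adjacent pair has off-diagonal entry $-1$, so $\sqrt{d_jd_{j+1}}=1/(2\sinh k_j)$. The correlation across $l$ periods is $e^{-|l|Lk}$. Summing over $l$ gives
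$$[(\Theta_\phi+w)^{-1}]_{jj}=d_j\,g(k,\phi).$$
The determinant of $\Theta_\phi+w$ is a constant minus $2\cos\phi$, and its proper principal minors do not depend on $\phi$. The determinant must therefore be $2\cosh Lk-2\cos\phi$, so the rate at this frequency is $\rho(k,\phi)$.

For the distortion, the arithmetic–geometric mean inequality gives
$$\begin{aligned}\mathrm{tr}\,\Omega_\phi(\Theta_\phi+w)^{-1}+\tfrac{\eta L}2&=g\sum_j\big(1+\tfrac\eta2w_j\big)d_j\\&=g\sum_j\Big[(1-\eta)d_j+\eta e^{-k_j}\sqrt{d_jd_{j+1}}+\tfrac\eta2\Big]\ \ge\ g\sum_j\frac{b(k_j)}{2\sinh k_j}.\end{aligned}$$
The function $b/\sinh$ is convex, so the trace is at least $Ld(k,\phi)$. Equality holds when all $w_j$ equal $2\cosh k-2$.

**The water level.** From now on $w=2\cosh k-2$ is a scalar. Let $\omega$ range over the $L$ angles $(\phi+2\pi l)/L$, and put
$$p(\omega)=w+2-2\cos\omega,\qquad\Omega(\omega)=1-\eta+\eta\cos\omega .$$
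Then
$$2\rho=\sum\ln p+\text{const},\qquad Ld=\sum\Omega/p .\tag{5}$$
The derivative of $Ld+2\theta\rho$ in $w$ is $(\theta-\Psi)\sum p^{-1}$, where
$$\Psi=\frac{\sum\Omega p^{-2}}{\sum p^{-1}} .$$
Since $\Omega/p=b/p-\eta/2$ increases with $1/p$, Chebyshev's sum inequality gives
$$\sum\Omega p^{-3}\sum p^{-1}\ge\sum\Omega p^{-2}\sum p^{-2}.$$
Thus $\Psi$ decreases strictly to zero. The minimizer solves $\Psi=\theta$, or is zero if there is no solution.

The minimizer is continuous in $(\theta,\phi)$ and nonincreasing in $\theta$. It is positive at $\phi=0$, where $\Psi\to\infty$ as $k\to0$. Hence $R_\theta$ takes every positive value, and pointwise minimization proves (2).

**Achievability.** We prove a more general statement, which is also needed for Thm. 4. Let $V=\mathrm{diag}(V_1,\dots,V_L)\succeq0$ be a sequence of matrices on $\mathbb R^{nL}$. Suppose the spectrum of $\Theta+V$ is bounded away from $0$ and $\infty$, and
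$$\tfrac1{2n}\ln\det(\Theta+V)\to\bar\rho,\qquad\tfrac1m\mathrm{tr}\,\Omega(\Theta+V)^{-1}\to\bar d .$$
We claim that
$$D(M,L,R)\le\mathsf{mmse}(K)+K\bar d\quad\text{whenever }MR\ln2>\bar\rho.\tag{6}$$

Cut $Y$ into $T$ segments of length $m$. The *anchors* of a segment are its first $L$ samples and its last sample. In each segment, encoder $j$ subtracts its first sample from its $n$ samples to form a vector $v_j$. These vectors are i.i.d. across segments. Use the test channels $u_j=V_j^{1/2}v_j+\text{noise}$.

Given $u$ and the anchors, the precision of the other samples is a principal submatrix of $\Theta+V$. Their error covariance is therefore at most $(\Theta+V)^{-1}$. There are only $L+1$ anchors, and their differences have variance at most $m$. It follows that
$$I(v;u)\le\tfrac12\ln\det(\Theta+V)+O(L\ln m).$$
The conditional mean is a linear function of $u$ plus a linear function of the anchors. Apply (F1), taking $t$ to be the samples minus the latter function, weighted by $\Omega^{1/2}$. This vector depends only on the increments within the segment.

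It remains to send the anchors. Round them to a grid of width $m^{-C}$. Except with probability $e^{-cT}$, the successive differences of the grid indices at each encoder have total absolute value at most $Tm^{O(1)}$. Listing these differences costs $O(L\ln m)$ bits per segment. In the exceptional event the decoder outputs zero, and the resulting distortion vanishes as $T\to\infty$.

Letting $T\to\infty$ and then $n\to\infty$ proves (6). Taking $V=W$ and using the continuity of (2) gives $D\le D_{TI}$. ∎

### B. Proof of (3)

Let $\alpha(k)=b(k)/(2\sinh k)$. Then $-\alpha'(k)=\theta(k)$ and $\alpha(k)\le\theta(k)\sinh k$. Since $2\partial_k\rho=Lg$,
$$\Psi=-\frac{\partial_kd}{g}=\theta(k)-\alpha(k)\,\partial_k\ln g .$$
For $Lk\ge1$ we have $|\partial_k\ln g|\le CLe^{-Lk}$. For $L\ge2$ this gives
$$|\Psi/\theta(k)-1|\le CLk\,e^{-Lk/2}.$$
Also $-(\ln\theta)'(k)\ge\coth k\ge1/k$. For large $y$, the function $\Psi-\theta(\kappa)$ therefore has opposite signs at $k=\kappa\pm e^{-y/3}/L$. This is the first bound in (3). The second follows because $\rho$ increases with $k$ and $\frac1\pi\int_0^\pi\rho(k,\phi)\,d\phi=Lk/2$. ∎

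### C. Two Bounds on Quadratic Forms

Call a symmetric matrix $Q$ *null* if the $L$ diagonal blocks of $\Sigma Q\Sigma$ vanish. The first lemma is a relative-entropy form of the conditional independence argument of [6], [7].

**Lemma 7.** If $Q$ is null and $\mu\in\mathcal P$ has $\mathcal D<\infty$, then
$$|\langle Q\rangle|\le2(4+\|W\|)\,\|\Sigma Q\Sigma\|\,\mathcal D .$$

*Proof.* Let $H=Jx+\xi$, where $(Jx)_j=x_j+x_{j+1}$ and $\xi$ is independent standard Gaussian noise. Since $\Theta+J^TJ=4I$, the blocks of $x$ are independent given $H$, under both $\mu$ and $\gamma$. Under $\gamma$ their conditional precision is $4I+W$. Put $G=\Sigma Q\Sigma$ and
$$z=(4I+W)(x-\mathbb E_\gamma[x|H])=Px-J^T\xi .$$
Then $\langle Q\rangle=\mathbb E_\mu z^TGz-\mathbb E_\gamma z^TGz$. Because $G$ has zero diagonal blocks, conditional independence reduces this to $\mathbb E_\mu\bar z^TG\bar z$, where $\bar z=\mathbb E_\mu[z|H]$. By the chain rule and (F2),
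$$\mathcal D\ge\tfrac12\mathbb E_\mu\bar z^T(4I+W)^{-1}\bar z .$$
The lemma follows. ∎

The second lemma concerns a single edge. Its first inequality plays the role that the strong entropy power inequality of [11] plays for two encoders. The proof follows the entropy along a Brownian interpolation, a device used for example in [18]. We write $\mathcal D(x|x')$ for the conditional relative entropy of $\mu$ with respect to $\gamma$, averaged under $\mu$, and $\mathcal D(x)$ for the marginal one.

**Lemma 8.** Let $A$ be symmetric with $\frac a2I\preceq A\preceq aI$, where $a>0$. In this lemma, let $\gamma$ have density proportional to
$$\exp\big(-\tfrac12|x_1-x_0|^2-\tfrac12x_0^TAx_0-\tfrac12x_1^TAx_1\big),$$
and let $d\mu=g_0(x_0)g_1(x_1)\,d\gamma$ have finite relative entropy. Define
$$\mathcal E=\tfrac12\big[\mathcal D(x_1|x_0)+\mathcal D(x_0|x_1)\big],$$
$$q=(\mathbb E_\mu-\mathbb E_\gamma)\Big[\big((I+A)x_0-x_1\big)^T\big((I+A)x_1-x_0\big)\Big],\qquad\sigma=\mathcal E+\frac q{2(1+a)} .$$
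Then
$$|q|\le2(1+a)\mathcal E,\qquad a\big[\mathcal D(x_0)+\mathcal D(x_1)\big]\le17(1+a)^2(\sigma+a^2\mathcal E).$$

*Proof.* Join $x_0$ to $x_1$ by a Brownian bridge $x_t$, $0\le t\le1$. By the product form of the densities, this process is Markov under both laws. For $0<t<1$ define
$$F_t=\mathbb E_\mu\Big[\frac{x_1-x_t}{1-t}+Ax_1\,\Big|\,x_t\Big],\qquad B_t=\mathbb E_\mu\Big[\frac{x_0-x_t}t+Ax_0\,\Big|\,x_t\Big].$$
Both vanish when $\mu=\gamma$. By the bridge property, $F_t$ is a martingale and $B_t$ is a reverse martingale.

Write $x_t=(1-t)x_0+tx_1+\sqrt{t(1-t)}\,\xi$ with $\xi$ independent standard Gaussian. Conditional independence given $x_t$ yields
$$\mathbb EB_t^TF_t=\mathbb E_\mu\big((I+A)x_0-x_1\big)^T\big((I+A)x_1-x_0\big)+n=q .$$

Next put
$$f_t=(I+(1-t)A)^{-1}F_t=\frac{\mathbb E_\mu[x_1|x_t]-\mathbb E_\gamma[x_1|x_t]}{1-t},\qquad b_t=(I+tA)^{-1}B_t .$$
By (F3),
$$\mathcal D(x_1|x_t)=\tfrac12\int_t^1\mathbb E|f_s|^2ds,\qquad\mathcal D(x_0|x_t)=\tfrac12\int_0^t\mathbb E|b_s|^2ds .\tag{7}$$
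The functions $\mathbb E|F_t|^2$ and $(1+(1-t)a)^{-2}$ are nondecreasing, and the second integrates to $1/(1+a)$. Chebyshev's integral inequality gives
$$\int_0^1\mathbb E|F_t|^2dt\le(1+a)\int_0^1\mathbb E|f_t|^2dt,$$
and likewise for $B_t$ and $b_t$. Hence
$$0\le\int_0^1\mathbb E|F_t\pm B_t|^2dt\le4(1+a)\mathcal E\pm2q .$$
This proves the first claim.

Let $\mathcal I=\int_0^1\mathbb E|f_t+b_t|^2dt$. Since $f_t+b_t=F_t+B_t-A((1-t)f_t+tb_t)$, the last display gives
$$\mathcal I\le8(1+a)\sigma+8a^2\mathcal E .$$
The density ratio of $x_t$ is $\mathbb E_\gamma[g_0|x_t]\,\mathbb E_\gamma[g_1|x_t]$. It is smooth and positive, with logarithmic gradient $b_t+f_t$. Under $\gamma$, the precision of $x_t$ is at least $a/(1+a)$. So (F2) gives
$$2a\int_0^1\mathcal D(x_t)\,dt\le(1+a)\mathcal I .$$
By the Markov property, $\mathcal D(x_t)+\mathcal D(x_0|x_t)+\mathcal D(x_1|x_t)$ does not depend on $t$. With (7) and Cauchy–Schwarz,
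$$\mathcal D(x_0)+\mathcal D(x_1)-2\mathcal D(x_t)\le\tfrac12\int_0^1\mathbb E\,|f_s+b_s|\,|f_s-b_s|\,ds\le\sqrt{2\mathcal I\mathcal E}.$$
Integrating over $t$ gives
$$a[\mathcal D(x_0)+\mathcal D(x_1)]\le(2+a)\mathcal I+\tfrac12a^2\mathcal E,$$
which implies the second claim. ∎

### D. Proof of Thm. 3

Let $Q=\frac12(\Omega/\theta-P)$. Since $\mathcal D=h(\gamma)-h(\mu)+\frac12\langle P\rangle$, inequality (4) is equivalent to
$$\mathcal D+\langle Q\rangle\ge0 .$$
We may assume $\mathcal D>0$.

The matrices $\Theta$, $\Omega$ and $W$ are functions of the shift $x_j\mapsto x_{j+1}$. The eigenvalues of this shift are $e^{i\omega}$, where $e^{iL\omega}$ is an eigenvalue of $S$. By (3), $k_\theta(\phi)>0$, so $\Psi=\theta$ at every $\phi$. This equation reads
$$\sum\big(\Omega p^{-2}/\theta-p^{-1}\big)=0,$$
which says exactly that $Q$ is null.

**Step 1: high rates.** As $\kappa\to\infty$, uniformly in the other parameters,
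$$e^{-\kappa}p\to1,\qquad e^{-\kappa}(4+\|W\|)\to1,\qquad\frac{\Omega}{\theta p}-1=\frac{\eta\cos\omega}{1-\eta}+o(1).$$
Since $\eta/(1-\eta)\le\frac12$, Lem. 7 gives $|\langle Q\rangle|\le\mathcal D$ for all $\kappa$ above an absolute constant $\kappa_1$.

From now on $\kappa<\kappa_1$. As $y\ge C$, we may assume $L\ge32$ and $\kappa\ge1/L$.

**Step 2: conditioning on a window.** Fix an integer $r$ with $L/8\le r\le(L-1)/2$. Put
$$I+A=\frac{\sinh(r+1)\mathsf k}{\sinh r\mathsf k},\qquad T=\frac{\sinh\mathsf k}{\sinh r\mathsf k},\qquad a=\|A\| .$$
By (3),
$$\|I+A-e^\kappa I\|+\|T\|\le C\kappa e^{-y/8}.\tag{8}$$
In particular, $A\succeq\frac a2I$ and $a$ is of order $\kappa$.

Condition on $x_{j-r}$ and $x_{j+1+r}$, and integrate out all blocks except $(x_j,x_{j+1})$. Under $\gamma$, this pair has the density of Lem. 8 multiplied by
$$\exp\big(x_j^TTx_{j-r}+x_{j+1}^TTx_{j+1+r}\big).$$
To see this, solve $x_{i-1}+x_{i+1}=2\cosh\mathsf k\;x_i$ on each side of the edge. Under $\mu$, the conditional density has two further factors, one a function of $x_j$ and one of $x_{j+1}$.

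Lem. 8 therefore applies after a translation. Average its inequalities over the conditioning variables, and denote the resulting quantities by $q_j$, $\mathcal E_j$ and $\sigma_j$. Explicitly, $q_j$ is $\mathbb E_\mu-\mathbb E_\gamma$ applied to
$$\big((I+A)x_j-x_{j+1}-Tx_{j-r}\big)^T\big((I+A)x_{j+1}-x_j-Tx_{j+1+r}\big).\tag{9}$$

Set
$$\tau=\frac{1-\eta+\eta\cosh\kappa}{(1-\eta)\cosh\kappa+\eta},\qquad\epsilon=\frac{1-\tau}2\ge\frac{\cosh\kappa-1}{6\cosh\kappa}\ge c\kappa^2 .$$
Let $Q_r$ be the matrix of $\frac\tau{2(1+a)}$ times the sum of (9) over $j=1,\dots,L$. Then
$$\langle Q_r\rangle=\sum_j(\tau\sigma_j+\epsilon\mathcal E_j)-(1-\epsilon)\sum_j\mathcal E_j .$$

For positive integers $s,s'$ with $s+s'\le L$, define
$$\delta(s,s')=\sum_{j=1}^L\mathcal D(x_j\,|\,x_{j-s},x_{j+s'})\ge0 .$$
For $1\le s\le L$, define
$$\Phi(s)=\sum_{j=1}^L\mathcal D(x_{j+1},\dots,x_{j+s-1}\,|\,x_j,x_{j+s}),\qquad\Phi(1)=0.$$
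The chain rule and the Markov property of both laws on the ring give
$$\Phi(s+s')=\Phi(s)+\Phi(s')+\delta(s,s'),\qquad\Phi(L)\le L\mathcal D .\tag{10}$$
They also give
$$\sum_j\mathcal E_j=\tfrac12[\delta(1,r)+\delta(r,1)]=\Phi(r+1)-\Phi(r).$$
Since $\tau\ge c$ and $\sigma_j\ge0$, the second bound of Lem. 8 now yields, with $\beta=c\kappa$,
$$\langle Q_r\rangle\ge\beta\,\delta(r,r+1)-(1-\epsilon)\big[\Phi(r+1)-\Phi(r)\big].\tag{11}$$

**Step 3: choosing the window.** Let $r_0=\lceil L/8\rceil$, $r_1=\lfloor L/4\rfloor$ and
$$\nu=(1+\beta)^{-(r_1-r_0)}\le e^{-cy}\le\tfrac12,\qquad\mathcal D'=(1+3\nu)\mathcal D .$$
We claim that some admissible $r$ satisfies
$$\langle Q_r\rangle\ge-(1-\epsilon)\mathcal D' .\tag{12}$$

Suppose not, and put $u(s)=s\mathcal D'-\Phi(s)$. By (11), every admissible $r$ satisfies
$$u(r+1)\le u(r)-\beta\,\delta(r,r+1).$$
Thus $u$ is nonincreasing on $[r_0,(L+1)/2]$. For $r_0\le r<r_1$, (10) then gives
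$$\delta(r,r+1)=u(r)+u(r+1)-u(2r+1)\ge u(r+1).$$
Consequently $u(r+1)\le u(r)/(1+\beta)$ in this range, and $u(r_1)\le\nu r_0\mathcal D'$.

By (10), $u$ is subadditive. Since $L$ is a sum of four numbers from $\{r_1,r_1+1\}$,
$$3\nu L\mathcal D\le u(L)\le4u(r_1)\le\nu L(1+3\nu)\mathcal D .$$
This contradicts $\nu\le\frac12$, which proves (12).

**Step 4: the remainder.** Let $Q_\infty$ be the matrix of the form
$$\tfrac12\tau e^{-\kappa}\sum_j(e^\kappa x_j-x_{j+1})^T(e^\kappa x_{j+1}-x_j).$$
Its eigenvalue at $\omega$ is
$$\tau(\cosh\kappa\cos\omega-1)=\tfrac12\big[\Omega(\omega)/\theta-2\cosh\kappa+2\cos\omega\big].$$
By (3), $\|Q-Q_\infty\|\le C\kappa^2e^{-y/3}$.

Each factor in $Q_\infty$ has modulus $|e^\kappa-e^{i\omega}|\le C\sqrt{p(\omega)}$ at $\omega$, and $c\kappa^2\le p(\omega)\le C$. Comparing with (9) by means of (8), the eigenvalues of $E=Q-Q_r$ satisfy
$$|E(\omega)|\le Ce^{-y/8}\kappa\sqrt{p(\omega)} .\tag{13}$$

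The matrix $Q_r$ is null. Indeed, for every law in $\mathcal P$, the first bound of Lem. 8 gives
$$|\langle Q_r\rangle|\le\sum_j\mathcal E_j\le L\mathcal D.$$
Apply this to the centered Gaussian law with precision $P+sV$, where $V$ is any symmetric block-diagonal matrix and $s\to0$. For this law $\mathcal D=O(s^2)$, whereas
$$\langle Q_r\rangle=-s\,\mathrm{tr}(\Sigma Q_r\Sigma V)+O(s^2).$$
So the trace vanishes for every such $V$, and $Q_r$ is null.

Hence $E$ is null. Lem. 7 and (13) give $|\langle E\rangle|\le C\kappa^{-2}e^{-y/8}\mathcal D$. Together with (12),
$$\mathcal D+\langle Q\rangle\ge\big(c\kappa^2-3e^{-cy}-C\kappa^{-2}e^{-y/8}\big)\mathcal D .$$
Since $\kappa\ge1/L$, the right side is nonnegative when $y\ge C\ln L$. This proves (4).

For the last assertion of the theorem we bound $\langle E\rangle$ differently. Let $\zeta=Ce^{-y/8}$ with $C$ large. By (13), the eigenvalues $t_i$ of $\Sigma^{1/2}E\Sigma^{1/2}/\zeta$ satisfy
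$$|t_i|\le\tfrac14,\qquad\sum t_i^2\le C\kappa^2\,\mathrm{tr}\,\Sigma\le C\kappa nL .$$
The variational formula for relative entropy gives
$$\pm\langle E\rangle/\zeta\le\mathcal D+\sum_i\big[-\tfrac12\ln(1\mp2t_i)\mp t_i\big]\le\mathcal D+2\sum_it_i^2 .$$
With (12), we obtain $\mathcal D+\langle Q\rangle\ge-Ce^{-cy}(\mathcal D+\kappa nL)$. ∎

### E. Proof of Thm. 4

**A suitable frequency.** Choose $\theta$ with $R_\theta=R$. Fix any $C_1$. We first show that, if the constant in the theorem is large enough, there is $\phi\in(0,\pi)$ such that $k=k_\theta(\phi)$ satisfies
$$k>0,\qquad Le^{-Lk}\sin\phi\ge C_1 .\tag{14}$$

If (3) applies, take $\phi=\pi/2$. Then $0<Lk\le2MR\ln2+2$, which gives (14).

Otherwise, monotonicity in $\theta$ bounds $Lk_\theta(\phi)$ by an absolute constant. Then $\rho(k_\theta(\phi),\phi)$ is dominated by a fixed integrable function of $\phi$. Since $MR\ge1$, some $\phi$ with $\sin\phi\ge c$ has $k>0$. The hypothesis forces $L$ to be large, so (14) again holds.

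For large $C_1$, (14) implies $L\ge6$ and $k\le1$.

**The perturbation.** Regard $\mathbb C^L$ as a real space, and put $w=2\cosh k-2$. Choose $\psi\in(2\phi+2\pi\mathbb Z)/L$ within $\pi/L$ of $-\pi/2$. Replace the test-channel precision $w$ by $w+sE$, where now
$$(Ez)_j=e^{i\psi j}\,\overline{z_j}.$$
This operator is real symmetric and acts separately at each encoder. For small $s$, $w+sE$ is positive definite.

The operator $E$ is antilinear and exchanges the modes $\omega$ and $\psi-\omega$. So neither the rate nor the distortion changes to first order in $s$. Expanding the determinant and the inverse, the Lagrangian $\frac2L\rho+d/\theta$ changes by $\frac12\Lambda s^2+O(s^3)$, where
$$\Lambda=\frac1L\sum_\omega\Big[\frac{2\Omega(\omega)}{\theta p(\omega)^2}-\frac1{p(\omega)}\Big]\frac1{p(\psi-\omega)} .$$

Let $G_j=\frac1L\sum_\omega e^{i\omega j}/p(\omega)$. For $0\le j\le L$,
$$G_j=\frac{\alpha e^{-kj}+(\bar\alpha-1)e^{kj}}{2\sinh k},\qquad\alpha=\frac1{1-e^{-Lk-i\phi}} .$$
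Summing three geometric series gives
$$\frac1L\sum_\omega\frac1{p(\omega)p(\psi-\omega)}=\sum_{j=0}^{L-1}e^{-i\psi j}G_j^2=G_0\,v,$$
where
$$v=\frac{\cosh k+\sin\phi\,\cot(\psi/2)\,\sinh k/\sinh Lk}{\cosh2k-\cos\psi}.$$

Using $\Omega/p=b/p-\eta/2$, we have
$$\theta\Lambda=-b\,\partial_w(G_0v)-(\theta+\eta)G_0v .$$
The equation $\Psi=\theta$ becomes $-b\,\partial_wG_0=(\theta+\eta/2)G_0$. Since $\partial_wb=\eta/2$, these combine to give
$$\theta\Lambda=-G_0\,\partial_w(bv).$$

We have $-\sqrt3\le\cot(\psi/2)\le-1/\sqrt3$, and the denominator of $v$ lies in $[\frac12,5]$. Moreover,
$$-\partial_w\frac{\sinh k}{\sinh Lk}=\frac{L\coth Lk-\coth k}{2\sinh Lk}\ge\frac L4\cdot\frac{Lk\coth Lk-1}{Lk\sinh Lk}\ge cLe^{-Lk}.$$
The first inequality holds because $x\coth x-1$ is convex and vanishes at zero. All other terms of $\partial_w(bv)$ are bounded by an absolute constant. Therefore
$$\partial_w(bv)\ge cLe^{-Lk}\sin\phi-C,$$
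which is positive by (14) for large $C_1$. Hence $\Lambda<0$.

**The improved code.** Shifting $w$ by a multiple of $s^2$ exchanges rate for distortion and changes the Lagrangian only by $o(s^2)$. For a suitable multiple and a small $s$, both the rate and the distortion at $\phi$ strictly decrease. By continuity, the same $2\times2$ precisions improve both quantities on an interval of frequencies around $\phi$.

The cyclic shift $S$ splits $\mathbb R^n$ into planes on which it acts as a rotation, and at most two lines. Define $V$ by using the new precisions on the planes whose angle lies in this interval, and $W$ elsewhere. Then $\bar\rho<MR\ln2$ and $K\bar d<\Delta_{TI}$. By (6), $D(M,L,R)<D_{TI}(M,L,R)$. ∎
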